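# The Statistical Price of Almost Linear Time: Matrix–Vector Complexity of Change Point Localization in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how accurately changes in a $p$-dimensional precision matrix can be localized using $m$ matrix–vector products with the data. For spacing $\Delta$ and Frobenius jump size $\kappa$, unlimited computation gives the error $r_\star=\kappa^{-2}+p^2/(\Delta\kappa^4)$. We show that the optimal error is $r_\star$ when $m\gtrsim r_\star$ and $r_\star\max\{1,p/m\}$ otherwise, and that detection is possible exactly when this error is below $\Delta$. The error is therefore discontinuous in the budget. For bounded $\kappa$, a polylogarithmic budget moves the detection boundary from $\Delta\kappa^2\asymp p$ to $\Delta\kappa^2\asymp p^{3/2}$. Our algorithm runs in $\widetilde O(mnp)$ time for any number of change points. The lower bounds allow adaptive exact products and unlimited memory, and need no complexity assumption. We also determine the order of the number of refinement stages required, and the detection boundary for changes of low rank.

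## 1 Introduction

Change point analysis seeks the times at which the distribution of a data sequence changes. In high dimensions the most accurate procedures are costly, and much recent work tries to speed them up without losing accuracy. Little is known about when this is possible. We answer the question for Gaussian graphical models, in the standard oracle model of numerical linear algebra.

The data are independent vectors $X_t\sim N(0,\Sigma_t)$ in $\mathbb R^p$, $t\in[n]$. The precision matrix $\Omega_t=\Sigma_t^{-1}$ is constant on each segment $(\eta_k,\eta_{k+1}]$, where $0=\eta_0<\dots<\eta_{K+1}=n$, and
$$\eta_{k+1}-\eta_k\ge\Delta\quad(0\le k\le K),\qquad \|\Omega_{\eta_k+1}-\Omega_{\eta_k}\|_F\ge\kappa\quad(1\le k\le K).\tag{1}$$
An estimator has *error at most $r$* if $\widehat K=K$ and $\max_k|\widehat\eta_k-\eta_k|\le r$.

The DCDP method of Li, Wang and Rinaldo (2023) finds changes on a coarse grid and refines them locally. Up to logarithms, it is consistent in this model when $\Delta\kappa^2\gg p^2$ and has error $\kappa^{-2}$ when $\Delta\kappa^2\gg p^4$. Its authors ask whether such conditions can be relaxed. Its cost is almost linear in $n$ when $\Delta\asymp n$, but it spends at least $p^2$ operations on each observation of size $p$. What accuracy remains possible at a cost almost linear in the size $np$ of the data?

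We count products of the data matrix with vectors, each of which costs $O(np)$ operations. Define
$$r_\star=\frac1{\kappa^2}+\frac{p^2}{\Delta\kappa^4},\qquad 
\mathfrak r(m)=\begin{cases}r_\star,& m\ge r_\star,\\ r_\star\,(1\vee p/m),& m<r_\star.\end{cases}\tag{2}$$
Up to logarithmic factors, we prove the following.

1. The best error achievable with $m$ products is $\mathfrak r(m)$. Changes can be detected if and only if $\Delta\gtrsim\mathfrak r(m)$.
2. When $m\gg r_\star$, each refinement stage reduces the error by a factor of about $m/r_\star$. Reaching $r_\star$ with the least budget can require $\Theta(\log p/\log\log p)$ stages.
3. For changes of rank at most $\varrho$, with $m\le p\le\Delta$, the detection boundary is $\Delta\kappa^2\asymp p\min\{\varrho,\sqrt{p/m}\}$.

The table gives the optimal errors for $\kappa=1$, omitting logarithms.

| Spacing | Unlimited budget | Polylogarithmic budget | DCDP guarantee |
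|---|---|---|---|
| $\Delta\ll p$ | undetectable | undetectable | none |
| $p\ll\Delta\ll p^{3/2}$ | $p^2/\Delta$ | undetectable | none |
| $p^{3/2}\ll\Delta\ll p^2$ | $p^2/\Delta$ | $p^3/\Delta$ | none |
| $\Delta\gtrsim p^2$ | $1$ | $1$ | consistent; error $1$ if $\Delta\gtrsim p^4$ |

The condition $\Delta\gtrsim p^2$ is thus statistically unnecessary, but it is the threshold for optimal localization with polylogarithmically many products. At that threshold the error falls from $p$ to $1$.

**Structure of the paper.** Section 2 defines the computational model and the algorithm. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendix.

**Relevant literature.** Changes measured in operator norm are treated by Wang, Yu and Rinaldo (2021), Moen (2024) and Luo et al. (2026). For the Frobenius norm, Li and Chen (2012) developed two-sample U-statistics, and Cai and Ma (2013) found the testing threshold corresponding to $\Delta\kappa^2\asymp p$. Dette, Pan and Yang (2022) and Cui et al. (2025) use such statistics for localization. They require full covariance or Gram matrices. Seeded segmentation (Kovács et al., 2023) and Reliever (Qian, Wang and Zou, 2023) reduce the number of model fits, rather than the cost of one fit. The form of $r_\star$ parallels likelihood-free testing (Gerber and Polyanskiy, 2024). Our contribution is the dependence on computation.

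Matrix–vector lower bounds are known for trace estimation (Wimmer, Wu and Zhang, 2014), eigenvectors (Simchowitz, El Alaoui and Recht, 2018) and linear systems (Braverman et al., 2020; Dereziński, Epperly and Meyer, 2026). We borrow from this literature the device of conditioning a Gaussian matrix on adaptive queries. Ramdas et al. (2015) trade time for power within a family of two-sample statistics. Dagan and Shamir (2018) and Garg et al. (2026) study memory constraints for sparse correlations. We know of no earlier matrix–vector lower bound for change point localization.

Our sketch is a form of Hutchinson's (1989) estimator. The argument on stages is inspired by round elimination (Miltersen et al., 1998). The low-rank proof uses the usual second moment calculation for spiked matrices (see Perry et al., 2018).

**Notation.** Put $N=n\vee p$ and $\ell=\log^4N$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The matrix $X_{\mathcal I}$ has rows $X_t^\top$, $t\in\mathcal I$, and $\widehat\Sigma_{\mathcal I}=X_{\mathcal I}^\top X_{\mathcal I}/|\mathcal I|$. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants. TV and KL denote total variation distance and Kullback–Leibler divergence.

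## 2 Methodology

An algorithm accesses the data by choosing an interval $\mathcal I$ and requesting a *right product* $X_{\mathcal I}v$ or a *left product* $X_{\mathcal I}^\top u$. Answers are exact and queries may be adaptive. Randomness, memory and all other computation are free.

The algorithm has **budget $m$** if every stretch of $\Delta$ consecutive rows is touched by at most $m$ products. Its products then cost $O(mnp)$ operations in total. This includes every algorithm making $m$ products with the full data matrix. Multiplying a vector by a local covariance or CUSUM matrix takes two products, so the model covers sketching and Krylov methods.

The algorithm has **$L$ stages** if its left products come in at most $L$ batches, each specified before any of its answers is seen. Right products remain fully adaptive.

Let $b=\lfloor\Delta/20\rfloor$ and $t_j=(j-1)b$. Block $j$ is $\mathcal B_j=(t_j,t_{j+1}]$, and its last $\lceil b/2\rceil$ rows form the training set $\mathcal T_j$. Given $S\in\mathbb R^{p\times s}$, set $a=\lceil C_1\ell r_\star p/s\rceil$ for a large constant $C_1$. For $i\in\{1,2\}$, and whenever the blocks involved exist, define
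$$\widehat D_{j,i}=\widehat\Sigma_{\mathcal T_{j+i}}-\widehat\Sigma_{\mathcal T_{j-i}},\qquad 
\psi_{j,i}(t)=\big\langle\widehat D_{j,i}S,\ \widehat\Sigma_{(t,t+a]}S\big\rangle .$$
Like DCDP, the algorithm first searches coarsely and then refines.

> **Algorithm 1 (Matrix-free divide and conquer).**
>
> **Input:** $\Delta$, $\kappa$, $S$, a branching factor $J\ge2$ and a number of rounds.
>
> **Divide step.** Flag $j$ if $\psi_{j,1}(t_{j+1})-\psi_{j,1}(t_{j-1})>\kappa^2s/(64p)$. Group flagged indices that differ by at most 2, and keep one index from each group.
>
> **Conquer step.** For each retained $j$, call $t$ *late* if $2\psi_{j,2}(t)>\psi_{j,2}(t_{j-2})+\psi_{j,2}(t_{j+2})$, and *early* otherwise. Start from $[x,y]=[t_{j-1},t_{j+2}]$. In each round:
> 1. Cut $[x,y]$ at integers into at most $J$ pieces of length at most $\lceil(y-x)/J\rceil$.
> 2. Label the cut points, treating $x$ as early and $y$ as late.
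> 3. Replace $[x,y]$ by a piece with an early left end and a late right end.
>
> **Output:** the final $x$ for each retained $j$.

**Computational complexity.** The scores can be computed in two ways.

In *sketch mode*, $S$ has independent $N(0,1/p)$ entries and $C\log N\le s<p$, or else $S=I_p$. We compute $XS$, then all $\widehat\Sigma_{\mathcal T_j}S$ in one left batch. We then multiply the five blocks around $j$ by $\widehat D_{j,i}S$. This yields every score, with budget $O(s)$ and one stage. We take one round with $J=3b$.

In *probe mode*, $S=I_p$, and $\psi_{j,i}(t)$ is the average of $X_u^\top\widehat D_{j,i}X_u$ over $u\in(t,t+a]$. We read these rows with $a$ left products and multiply them by the two training sets with $2a$ right products. The first round is run for every $j$ together with the divide step. Hence $L$ rounds take $L$ stages and budget $O(LJa)$.

A stretch of $\Delta$ rows meets $O(1)$ blocks, which justifies both counts. In both modes the products dominate the running time.

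## 3 Main Results

**Assumption 1.** The observations satisfy (1), with $K\ge0$ arbitrary and $\frac12I\preceq\Sigma_t\preceq2I$. Moreover $n\ge3\Delta$, $p\ge C$, $\kappa^2\le cp$ and $r_\star\ge1$.

The last two conditions are mild. The eigenvalue bounds already force jumps to be $O(\sqrt p)$. If $r_\star<1$, one can lower $\kappa$ until $r_\star=1$ and apply the upper bounds.

Let $\mathcal R(m,L)$ be the least $r$ such that some algorithm with budget $m$ and $L$ stages has error at most $r$, with probability at least $0.9$, under every distribution in Assumption 1. Set $\mathcal R(m,L)=\infty$ if there is no such $r$. We write $\mathcal R(m)$ when the number of stages is unrestricted.

### 3.1 The trade-off between products and accuracy

**Theorem 1.** Let $m\ge1$ and $\Delta\ge C\ell\,\mathfrak r(m)$. Algorithm 1 can be run with budget $Cm\log^5N$ and $O(mnp\log^5N)$ arithmetic operations so that, with probability at least $1-N^{-3}$,
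$$\widehat K=K\qquad\text{and}\qquad\max_k|\widehat\eta_k-\eta_k|\le C\ell\,\mathfrak r(m).$$

The proof is in Appendix B. The next result shows that no other use of the products does better, apart from logarithms.

**Theorem 2.** For every $m\ge1$,
$$\mathcal R(m)+1\ge c\,\mathfrak r(Cm).$$
If $\Delta\le c\,\mathfrak r(Cm)$, then $\mathcal R(m)=\infty$, because one change cannot be distinguished from none.

The proof is in Appendix C.1. Solving $\Delta\gtrsim\mathfrak r(m)$ shows that, up to logarithms, detection is possible if and only if
$$\Delta\kappa^2\gtrsim p\qquad\text{and}\qquad m\,\Delta(\Delta+p)\,\kappa^4\gtrsim p^3 .$$

**Remark 1 (Discontinuity).** Suppose $r_\star\ll p$. With budget $cr_\star$, the error is at least of order $p$. With budget $Cr_\star\log^5N$, it is $O(\ell r_\star)$, provided $\Delta\ge C\ell r_\star$. In general, the minimax rate costs $\widetilde\Theta(r_\star\wedge p)$ products.

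**Remark 2 (Comparison with DCDP).** If $\kappa\asymp1$ and $\Delta\gtrsim p^2\vee\ell$, Theorem 1 gives polylogarithmic error in $\widetilde O(np)$ time. The corresponding guarantee of Li, Wang and Rinaldo (2023) assumes $\Delta\gg p^4$ and bounded $K$, and its time bound is at least of order $n^2p^2/\Delta$.

### 3.2 The number of refinement stages

Theorem 1 reaches $r_\star$ by refining repeatedly. This repetition is necessary.

**Theorem 3.** Let $L\ge1$ and $m\ge r_\star$. Then
$$\mathcal R(m,L)+1\ge(\Delta\wedge p)\Big(\frac{c\,r_\star}{L^3m}\Big)^{L+1}.$$
If also $\Delta\ge C\ell r_\star$ and $m\ge2CL\ell r_\star$, then
$$\mathcal R(m,L)\le C\ell r_\star+(\Delta\wedge p)\Big(\frac{CL\ell\,r_\star}{m}\Big)^{L}.$$

The two bounds are proved in Appendices C.2 and B.

**Remark 3.** Suppose $n$ is polynomial in $p$ and $(\Delta\wedge p)/r_\star\ge p^{\epsilon}$ for a fixed $\epsilon>0$. With budget $r_\star\log^Cp$, reaching error $\widetilde O(r_\star)$ takes $\Theta(\log p/\log\log p)$ stages. Any fixed number of stages needs a budget polynomially larger than $r_\star$.

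### 3.3 Changes of low rank

Power iteration finds a strong low-rank change with few products. The next theorem shows that below the spectral threshold, low rank gives no help with detection. Let $\mathcal R_\varrho(m)$ be defined as $\mathcal R(m)$, with every jump restricted to have rank at most $\varrho$.

**Theorem 4.** Let $2\le\varrho\le p$, $\kappa^2\le c\varrho$ and $1\le m\le p\le\Delta$.

**(a)** If $\Delta\kappa^2\ge C\ell\varrho p$, then
$$\mathcal R_\varrho(Cm\log^2N)\le C\ell\Big(1+\frac{\varrho}{(m\wedge\varrho)\kappa^2}\Big).$$

**(b)** Suppose $\Delta\kappa^2\le c\varrho p$, and put $r'=r_\star p/(m\log^4p)$. If $\Delta\le cr'$, then $\mathcal R_\varrho(m)=\infty$. If $m\le cr_\star/\log^4p$, then $\mathcal R_\varrho(m)+1\ge cr'$.

The proof is in Appendix D. Together with Theorem 1, this gives, up to logarithms, the detection boundary
$$\Delta\kappa^2\asymp p\,\min\{\varrho,\sqrt{p/m}\}.$$
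The better of power iteration and random sketching is therefore optimal for detection at every rank and budget in this range.

## 4 Discussion

We have characterized the accuracy attainable with a given number of matrix–vector products. Near the statistical boundary, a dense change of bounded size needs $\widetilde\Theta(p)$ products, which is enough to read the whole data set. Far enough above the boundary, repeated refinement is optimal at a much lower cost.

The main limitation is the computational model. The upper bounds are running times, but the lower bounds count products and do not apply to arbitrary programs. Fast rectangular multiplication evaluates some batches of products more cheaply (Coppersmith, 1982). The budget also charges short and long products equally, so it can overstate time, for instance when $\Delta\kappa^2\gg p^2$ and the training sets can be shortened.

The exponents in Theorem 3 differ by one stage, and we have not optimized logarithms. As in the theory for DCDP, the tuning depends on $\Delta$ and $\kappa$. We also leave open the exact localization rate for low-rank changes at all budgets.

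# Appendix

The appendix has four parts.

1. Appendix A bounds the information in adaptive products and builds the hard instance.
2. Appendix B proves Theorem 1 and the upper bound in Theorem 3.
3. Appendix C proves Theorem 2 and the lower bound in Theorem 3.
4. Appendix D proves Theorem 4.

## A Fundamental lemmas

In the lower bounds we condition on the algorithm's randomness. The *transcript* is the list of queries and answers, and distances between hypotheses refer to its law.

Consider products with a matrix $V$. By subtracting known answers, we may take the left query vectors to be orthonormal, and likewise the right ones. Let $\Pi_l$ and $\Pi_r$ project onto the orthogonal complements of the past left and right queries. The transcript determines $V-\Pi_lV\Pi_r$. The new information in a right query $v$ is $\Pi_lVv$, and in a left query $u$ it is $\Pi_rV^\top u$. Each query is a function of earlier answers, so the conditional law of $V$ is the same as if the queries had been fixed in advance.

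**Lemma A.1.** Under $\mathbb P_i$, $i=0,1$, let $V$ have $q$ independent $N(0,\Gamma_i)$ columns, where $\Gamma_0\succeq I/2$. Put $F=\Gamma_1-\Gamma_0$. Suppose an algorithm makes at most $m\ge1$ products, and an orthonormal basis $Q$ of the span of its left queries always satisfies $\|FQ\|_F^2\le\gamma$. Then
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)^2\lesssim m\|F\|_F^2+(m+q)\gamma .$$
One may always take $\gamma=m\|F\|^2$.

*Proof.* **Step 1: normalization.** Replacing $V$ by $\Gamma_0^{-1/2}V$ replaces $F$ by $\Gamma_0^{-1/2}F\Gamma_0^{-1/2}$ and $Q$ by $\Gamma_0^{1/2}Q(Q^\top\Gamma_0Q)^{-1/2}$. This at most doubles $\|F\|_F$ and $\|FQ\|_F$. So assume $\Gamma_0=I$. Assume also $\|F\|\le1/2$, since otherwise the claim is trivial.

Let the columns of $Q$ be the left queries $u_i$ in order. Let $Y$ have $i$-th row $u_i^\top V\Pi_r$, with $\Pi_r$ taken at the time of that query. Under $\mathbb P_0$ this row is conditionally $N(0,\Pi_r)$. Pad $Y$ and $Q$ with zeros so that $Y$ has $m$ rows. Iterated conditioning gives $\mathbb E_0e^{\lambda x^\top Yy}\le e^{\lambda^2/2}$ for fixed unit vectors $x,y$. A union bound over $1/4$-nets of the two spheres yields
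$$\mathbb E_0\|Y\|^2\lesssim m+q.\tag{3}$$

**Step 2: conditional laws.** Let $Q_0$ contain the left queries made so far, and put $W=(I+Q_0^\top FQ_0)^{-1}$, so that $\|W\|\le2$. Let $v$ run over an orthonormal basis of the range of $\Pi_r$. Given the past, the vectors $\Pi_lVv$ are independent and Gaussian. Under $\mathbb P_0$ they are $N(0,\Pi_l)$. Under $\mathbb P_1$ their mean and covariance are
$$\Pi_lFQ_0WQ_0^\top Vv\qquad\text{and}\qquad\Pi_l(I+F-FQ_0WQ_0^\top F)\Pi_l .$$
This covariance is a Schur complement of $I+F$, so its spectrum on the range of $\Pi_l$ lies in $[1/2,3/2]$. We use the bound
$$\mathrm{KL}\big(N(0,I)\,\|\,N(\mu,I+G)\big)\lesssim\|\mu\|^2+\|G\|_F^2\qquad(\|G\|\le1/2).$$

**Step 3: left queries.** For a query $u$, each of the at most $q$ new coordinates has variance within $\|Fu\|+2\|Fu\|^2\le2\|Fu\|$ of one. The matrix $Q_0^\top V\Pi_r$ equals the existing rows of $Y$ multiplied by the current $\Pi_r$. Hence the mean has norm at most $2\|Fu\|\|Y\|$. The conditional divergences of all left queries sum to at most $C\gamma(q+\|Y\|^2)$.

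**Step 4: right queries.** For a query $v$, the covariance term is at most $4\|F\|_F^2$. Put $z=Q_0^\top Vv$. The identity $Wz=z-WQ_0^\top FQ_0z$ gives $\|FQ_0Wz\|\le2\|FQ_0z\|$.

An earlier row of $Y$ has inner product $u_i^\top Vv$ with $v$, and every later row is orthogonal to $v$. Thus $Q_0z=QYv$, where $Q$ and $Y$ are the final matrices. The right queries are orthonormal, so their squared means sum to at most
$$4\sum_v\|FQYv\|^2\le4\|FQY\|_F^2\le4\gamma\|Y\|^2 .$$
The chain rule for KL, (3) and Pinsker's inequality complete the proof. ∎

**The hard instance.** Let $q=\lfloor p/2\rfloor$ and write $X_t=(U_t,V_t)\in\mathbb R^q\times\mathbb R^q$. If $p$ is odd, append an independent standard coordinate. Before the change, $X_t\sim N(0,I)$. After it,
$$V_t=\Theta^\top U_t+\sigma Z_t,\qquad U_t,Z_t\sim N(0,I_q)\text{ independent},\quad\sigma\le1.\tag{4}$$
The new precision matrix has off-diagonal block $-\Theta/\sigma^2$, so the jump is at least $\sqrt2\|\Theta\|_F$. The eigenvalue bounds hold when $\|\Theta\|$ and $1-\sigma^2$ are small.

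Let $\Theta$ have independent $N(0,\tau^2)$ entries, with $\tau=\kappa/q$ and $\sigma^2=1-q\tau^2$. With probability at least $0.99$, we have $\|\Theta\|_F\ge\kappa/\sqrt2$ and $\|\Theta\|\le3\kappa/\sqrt q$, so Assumption 1 holds. An algorithm attaining $\mathcal R$ therefore succeeds with probability at least $0.89$ under this prior.

Let $\mathcal T$ be the last $\Delta$ rows and $\mathcal W$ the preceding $w\le\Delta$ rows. Disclose all the data except $V_t$, $t\in\mathcal W\cup\mathcal T$. An algorithm with budget $m$ can be simulated by $2m$ products with the remaining matrix $V$, in the same number of stages. Define
$$E_{\mathcal I}=\tau^2(U_{\mathcal I}U_{\mathcal I}^\top-qI),\qquad H=\tau^2U_{\mathcal W}U_{\mathcal T}^\top(I+E_{\mathcal T})^{-1/2}.$$
Premultiply $V_{\mathcal T}$ by the known matrix $(I+E_{\mathcal T})^{-1/2}$. Suppose the change follows row $\eta\in\{0,\dots,w\}$ of $\mathcal W$. Given $U$, the columns of $V$ are then independent centered Gaussians with covariance
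$$\Gamma_\eta=I+\begin{pmatrix}P_\eta E_{\mathcal W}P_\eta&P_\eta H\\H^\top P_\eta&0\end{pmatrix},\qquad P_\eta=\operatorname{diag}(\mathbf 1\{t>\eta\})_{t\in[w]}.\tag{5}$$

**Lemma A.2.** If $w\le\Delta\wedge pr_\star$, then for $M\in\{E_{\mathcal W},H\}$,
$$\mathbb E\|M\|_F^2\lesssim\frac{w}{pr_\star},\qquad\mathbb E\|M\|^2\lesssim\frac{w+p}{p^2r_\star}.$$
If $w\le\Delta\wedge p$, then also $\mathbb E\|E_{\mathcal W}\|^2\lesssim w/((\Delta\wedge p)\,pr_\star)$.

*Proof.* Put $\alpha=\tau^2(1\wedge\tau^2\Delta)\asymp1/(p^2r_\star)$. We claim that
$$\tau^4(\Delta\wedge pr_\star)\lesssim\alpha.\tag{6}$$
This is immediate if $\tau^2\Delta\le1$. Otherwise $r_\star\lesssim\kappa^{-2}$, so $\tau^2pr_\star\lesssim1$, which gives the claim.

A direct calculation and the Wishart norm bound (Vershynin, 2018, Theorem 4.6.1) give
$$\mathbb E\|E_{\mathcal W}\|_F^2\lesssim\tau^4w^2q,\qquad\mathbb E\|E_{\mathcal W}\|^2\lesssim\tau^4w(w+q).$$
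With (6) and $r_\star\ge1$, these prove all three claims about $E_{\mathcal W}$.

Next write $H=U_{\mathcal W}G$, where $G=\tau^2U_{\mathcal T}^\top(I+E_{\mathcal T})^{-1/2}$ is independent of $U_{\mathcal W}$. Since $I+E_{\mathcal T}=\sigma^2I+\tau^2U_{\mathcal T}U_{\mathcal T}^\top$, we have both $GG^\top\preceq\tau^2I$ and $GG^\top\preceq2\tau^4U_{\mathcal T}^\top U_{\mathcal T}$. Therefore $\mathbb E\|G\|_F^2\lesssim q\alpha$ and $\mathbb E\|G\|^2\lesssim\alpha+\tau^4q$.

It follows that $\mathbb E\|H\|_F^2=w\,\mathbb E\|G\|_F^2\lesssim wq\alpha$. Finally, Chevet's inequality with Gaussian concentration, followed by (6), gives
$$\mathbb E\|H\|^2\lesssim w\,\mathbb E\|G\|^2+\mathbb E\|G\|_F^2\lesssim(w+q)\alpha .\qquad∎$$

## B Upper bounds

*Proof of Theorem 1.* If $m<r_\star$, use sketch mode with $s=p\wedge\lceil m+C\log N\rceil$. If $m\ge r_\star$, use probe mode with $J=2$ and $\lceil\log_2\Delta\rceil$ rounds. In both cases $a\lesssim\ell\,\mathfrak r(m)$, so $a\le b/2$. Proposition B.1 below bounds the error by $a+1$. The costs were counted in Section 2. ∎

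*Proof of the upper bound in Theorem 3.* Take $J=\lfloor m/(C_2L\ell r_\star)\rfloor\ge2$, with $C_2$ large enough to respect the budget. After $i$ rounds, a bracket of length $w$ has length at most $w/J^i+2$. If $\Delta\le p$, then $L$ rounds in probe mode give the claim.

If $\Delta>p$, spend the first stage in sketch mode with $s=p\wedge\lceil100C_1J\ell r_\star\rceil$. Its window length $a'$ satisfies
$$a'\le p/(100J)+C_1\ell r_\star+1\le b/2,$$
and its output $x$ satisfies $x<\eta_k\le x+1+a'$. Continue with $L-1$ rounds in probe mode, using the same $j$ and the bracket $[x,(x+1+a')\wedge t_{j+2}]$. The final error is $O(p/J^L+\ell r_\star)$. ∎

**Proposition B.1.** Suppose $a\le b/2$. In either mode, with probability at least $1-N^{-3}$, the divide step retains exactly one index for each change point and no others. For the corresponding change $\eta_k$, every time $t\ge\eta_k$ in $[t_{j-1},t_{j+2}]$ is late, and every time $t\le\eta_k-a$ there is early. Consequently each round preserves $x<\eta_k\le y+a$.

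*Proof.* **Step 1: the sketched jump.** A covariance jump has the form $D=-\Sigma_+(\Omega_+-\Omega_-)\Sigma_-$, so $\|D\|_F\ge\kappa/4$. Put $\delta^2=\kappa^2s/(32p)$. For Gaussian $S$,
$$\|DS\|_F^2=\frac1p\sum_i\lambda_i(D)^2\chi^2_{s,i}$$
with independent chi-square variables. It falls below half its mean with probability at most $e^{-s/16}$. Also $\mathbb P(\|S\|>3)\le e^{-p/2}$. Outside probability $N^{-4}$, we thus have $\|S\|\le3$ and $\|DS\|_F\ge\delta$ for every jump. Both facts are trivial for $S=I$. Fix such an $S$.

**Step 2: concentration.** For every matrix $M$, $\operatorname{Var}(X_t^\top MX_t)\le8\|M\|_F^2$. Hence $X_tX_t^\top S$, viewed as a vector in $\mathbb R^{ps}$, has covariance $\preceq CI$.

Each score difference used by the algorithm has the form
$$\psi_{j,i}(t)-\psi_{j,i}(t')=\langle Y,Y'\rangle,\qquad Y=\widehat D_{j,i}S,\quad Y'=(\widehat\Sigma_{(t,t+a]}-\widehat\Sigma_{(t',t'+a]})S.$$
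Since $a\le b/2$, the two windows avoid the two training sets, so $Y$ and $Y'$ are independent. Their covariances are at most $CI/b$ and $CI/a$. With $\mu=\max\{\|\mathbb EY\|_F,\|\mathbb EY'\|_F,\delta\}$, the choice of $a$ gives
$$\operatorname{Var}\langle Y,Y'\rangle\lesssim\frac{\mu^2}a+\frac{ps}{ab}\lesssim\frac{\mu^4}{C_1\ell}.$$
By hypercontractivity, a polynomial $f$ of degree at most four in Gaussian variables satisfies $\|f\|_{L^k}\le k^2\|f\|_{L^2}$ for $k\ge2$. Take $k\asymp\log N$ and a union bound over $(j,i,t,t')$. Outside probability $N^{-4}$, every such score difference is within $\mu^2/5$ of its mean.

**Step 3: divide.** If blocks $j-1,j,j+1$ lie in one segment, the statistic is at most $\delta^2/5$, below the threshold $\delta^2/2$. If $\eta_k\in\mathcal B_j$, it is at least $\frac45\|DS\|_F^2>\delta^2/2$. Thus every change flags its own block, and every flag is within one block of a change. Changes are at least $20b$ apart, so the groups correspond exactly to the changes.

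**Step 4: conquer.** For a retained $j$, blocks $j-2$ and $j+2$ lie in the segments on either side of $\eta_k$. If $t\ge\eta_k$, then
$$\psi_{j,2}(t)-\psi_{j,2}(t_{j-2})\ge\tfrac45\|DS\|_F^2>\tfrac15\|DS\|_F^2\ge\psi_{j,2}(t_{j+2})-\psi_{j,2}(t),$$
so $t$ is late. If $t+a\le\eta_k$, the two differences exchange roles, so $t$ is early. ∎

## C Lower bounds

### C.1 Proof of Theorem 2

Let $w\le\Delta\wedge pr_\star$. Compare $\eta=w$, for which $\Gamma_w=I$, with $\eta=0$. Apply Lemma A.1 conditionally on $U$, and average using Lemma A.2. This gives
$$\mathrm{TV}^2\lesssim\frac{m(w+p)}{pr_\star}\quad\text{if }m\le p,\qquad\qquad\mathrm{TV}^2\lesssim\frac w{r_\star}\quad\text{for every }m.\tag{7}$$
The second bound holds because $q$ right products reveal $V$, in which case $\gamma=0$.

If $\Delta\le pr_\star$, the bounds (7) with $w=\Delta$ also hold for testing no change against a change just before $\mathcal T$. Indeed, without the premultiplication the two covariances on $\mathcal T$ differ by $E_{\mathcal T}$, which has the law of $E_{\mathcal W}$ for $w=\Delta$.

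Use the first bound when $Cm<r_\star\wedge p$ and the second otherwise. For large $C$ and small $c$, we obtain $\mathrm{TV}\le0.1$ whenever $w\le c\,\mathfrak r(Cm)$.

Two hypotheses with disjoint success events must have $\mathrm{TV}\ge0.78$. If $\Delta\le c\,\mathfrak r(Cm)$, it follows that no algorithm estimates $K$ correctly with the required probability. Otherwise take $w=\lfloor c\,\mathfrak r(Cm)\rfloor\le\Delta$. The success events for $\eta=0$ and $\eta=w$ must overlap, so $2\mathcal R(m)\ge w$. ∎

### C.2 Proof of the lower bound in Theorem 3

For $m>p$ the claimed bound is at most $cr_\star$, so it follows from Theorem 2. Assume $m\le p$. For a small constant $c_1$, put
$$\gamma=\frac{c_1}{pL^2},\qquad J=\Big\lceil\frac{L^3m}{c_1^2r_\star}\Big\rceil,\qquad r=\Big\lfloor\frac{c_1(\Delta\wedge p)r_\star}{L^2mJ^L}\Big\rfloor,\qquad w=rJ^L .$$
We may assume $r\ge1$. Let $\eta$ be uniform on $[w]$. Outside probability $0.01$, the bounds of Lemma A.2 hold for the realized $U$, with larger constants. Fix such a $U$. Then $\|H\|^2\lesssim1/(pr_\star)$, and in particular $\|H\|\le1/2$.

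**Step 1: removing correlations inside the window.** Let $\widetilde\Gamma_\eta\succeq I/2$ be the matrix (5) without the block $P_\eta E_{\mathcal W}P_\eta$. By Lemmas A.1 and A.2, this replacement changes the law of the transcript by
$$\mathrm{TV}^2\lesssim m\|E_{\mathcal W}\|_F^2+mp\|E_{\mathcal W}\|^2\lesssim\frac{mw}{(\Delta\wedge p)r_\star}\le c_1 .$$
From now on we work under $\widetilde\Gamma_\eta$.

**Step 2: weights of intervals.** Split an orthonormal basis $Q$ of the left queries into row blocks $Q_{\mathcal W}$ and $Q_{\mathcal T}$. For an interval $\mathcal J\subset[w]$ with coordinate projection $P_{\mathcal J}$, define
$$\omega_Q(\mathcal J)=\|H\|^2\|P_{\mathcal J}Q_{\mathcal W}\|_F^2+\|P_{\mathcal J}HQ_{\mathcal T}\|_F^2 .$$
This weight is additive over disjoint intervals and increases with the span of $Q$. Its total is at most $2m\|H\|^2$.

For $\eta,\eta'\in\mathcal J$, the matrix $F=\widetilde\Gamma_\eta-\widetilde\Gamma_{\eta'}$ satisfies $\|FQ\|_F^2\le\omega_Q(\mathcal J)$ and $\|F\|_F^2\le2\|H\|_F^2$. Suppose we abort the algorithm before answering any batch that would make $\omega_Q(\mathcal J)>\gamma$. By Lemma A.1, its transcripts under any two points of $\mathcal J$ are then within
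$$\varepsilon=C\big(m\|H\|_F^2+p\gamma\big)^{1/2}\lesssim\sqrt{c_1}/L\tag{8}$$
in total variation.

**Step 3: one level per stage.** Partition $[w]$ by a $J$-ary tree of depth $L$ with leaves of length $r$. Let $\mathcal J_i$ be the node of depth $i$ containing $\eta$. Let $Q_i$ span the first $i$ batches, and define $\mathcal G_i=\{\omega_{Q_i}(\mathcal J_i)\le\gamma\}$. The event $\mathcal G_0$ always holds.

Condition on $\mathcal J_{i-1}=\mathcal J$. Run the algorithm with the abort rule for $\mathcal J$ until it has specified batch $i$, without answering that batch. On $\mathcal G_{i-1}$ it does not abort. By (8), we may generate this transcript from a fixed point of $\mathcal J$, at a cost of $\varepsilon$ in probability. Then $Q_i$ is independent of $\mathcal J_i$. At most $2m\|H\|^2/\gamma$ children of $\mathcal J$ have weight above $\gamma$, so
$$\mathbb P(\mathcal G_{i-1}\setminus\mathcal G_i)\le\varepsilon+\frac{2m\|H\|^2}{J\gamma}\lesssim\frac{\sqrt{c_1}}L .$$
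Summing over $i$ gives $\mathbb P(\mathcal G_L^c)\lesssim\sqrt{c_1}$.

**Step 4: the leaf.** Write $\mathcal R=\mathcal R(m,L)$. Apply (8) to the entire run, with $\mathcal J=\mathcal J_L$. Since $\eta$ is uniform on its leaf, the probability of $\mathcal G_L\cap\{|\widehat\eta-\eta|\le\mathcal R\}$ is at most $\varepsilon+(2\mathcal R+1)/r$. Collecting terms,
$$0.89\le0.01+C\sqrt{c_1}+(2\mathcal R+1)/r .$$
For small $c_1$ this yields $r+1\le4(\mathcal R+1)$. Substituting the values of $r$ and $J$ proves the bound. ∎

## D Changes of low rank

*Proof of Theorem 4(a).* We use Theorem 1 of Musco and Musco (2015) with accuracy $1/2$. For a symmetric $p\times p$ matrix $M$ with singular values $\sigma_i$, simultaneous iteration makes $O(s\log p)$ products with $M$. With probability $0.99$ it returns orthonormal $z_1,\dots,z_s$ with $\|Mz_i\|^2\ge\sigma_i^2-\sigma_{s+1}^2/2$.

Take $s=m\wedge\varrho$. For each $\widehat D=\widehat D_{j,i}$, make $C\log N$ independent runs, and let $S$ be the output maximizing $\|\widehat DS\|_F$. The budget is $O(s\log^2N)$.

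Put $\epsilon=\kappa/(40\sqrt\varrho)$ and $D=\mathbb E\widehat D$. With probability at least $1-N^{-4}$, whenever each training set lies within a segment,
$$\|\widehat D-D\|\le C\sqrt{(p+\log N)/\Delta}\le\epsilon,\qquad\|\widehat DS\|_F^2\ge\tfrac12\sum_{i\le s}\sigma_i(\widehat D)^2 .$$
If $D=0$, then $\|\widehat DS\|_F\le\epsilon\sqrt s$. If $D$ is a jump, it has rank at most $\varrho$, so $\sum_{i\le s}\sigma_i(D)^2\ge100\epsilon^2s$. Weyl's inequality then gives $\|\widehat DS\|_F\ge6\epsilon\sqrt s$. Flagging $j$ when $\|\widehat D_{j,1}S\|_F>2\epsilon\sqrt s$ therefore gives a correct divide step.

For the conquer step, take $a=\lceil C_1\ell\varrho/(s\kappa^2)\rceil\le b/2$. Condition on the two training sets and on $S$. The mean scores on the two sides of the change differ by
$$\langle\widehat DS,DS\rangle\ge\|\widehat DS\|_F\big(\|\widehat DS\|_F-\epsilon\sqrt s\big)\ge\tfrac56\|\widehat DS\|_F^2 .$$
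Score differences have standard deviation $O(\|\widehat DS\|_F/\sqrt a)$. By hypercontractivity and a union bound over all indices, they are within $\|\widehat DS\|_F^2/5$ of their means with probability at least $1-N^{-4}$. The labels are thus correct, as in Step 4 of Proposition B.1. Computing all scores as in sketch mode gives error at most $a+1$. ∎

*Proof of Theorem 4(b).* Let $k=\lfloor\varrho/2\rfloor$. In (4), take $\sigma=1$ and
$$\Theta=\theta\sum_{i\le k}g_ih_i^\top,\qquad\theta=\frac{\kappa}{q\sqrt k}.$$
Here the $g_i,h_i$ are independent $N(0,I_q)$ vectors conditioned to have norm at most $2\sqrt q$. The range of the precision jump lies in $\operatorname{range}(\Theta)\oplus\operatorname{range}(\Theta^\top)$, so its rank is at most $\varrho$.

The conditioning removes probability at most $2ke^{-q/2}$. Without it, the diagonal terms of $\|\Theta\|_F^2/\theta^2$ concentrate around $kq^2$, and the cross terms have standard deviation $O(kq)$. Hence, with probability $0.99$, $\|\Theta\|_F\ge\kappa/\sqrt2$ and $\|\Theta\|\le9\theta q=9\kappa/\sqrt k$. Assumption 1 then holds.

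Disclose data as in Appendix A. With probability $0.99$, we have $\|U_{\mathcal T}\|\lesssim\sqrt\Delta$ and $\|U_{\mathcal W}\|\lesssim\sqrt{w+p}$.

Pass from $\eta=w$ to $\eta=0$ by switching on the $k$ summands in $\mathcal W$ one at a time. At each step, condition on the other summands and subtract them. The comparison is then that of Lemma D.1 below, with $A=\theta U_{\mathcal T}$ and $B=\theta U_{\mathcal W}$, both padded with zero rows. Its norm condition follows from $\Delta\kappa^2\le c\varrho p$. Since $r_\star\asymp p^2/(\Delta\kappa^4)$ in this regime, summing over the steps gives
$$\mathrm{TV}\lesssim k\theta^2\sqrt{mq\Delta(w+p)}\,\log^2p\asymp\Big(\frac{m(w+p)\log^4p}{pr_\star}\Big)^{1/2}.$$
Taking $A=0$ and $B=\theta U_{\mathcal T}$ gives the same bound, with $w=\Delta$, for testing no change. Both claims now follow as in Appendix C.1. ∎

**Lemma D.1.** Let $g,h$ be distributed as above. For a matrix $A$ with $q$ columns, let $\mathbb P_A$ be the law of $V=Z+Agh^\top$, where $Z$ has independent standard normal entries. There is a constant $c_0>0$ such that, if $\|A\|+\|B\|\le c_0/(2\sqrt q)$, every algorithm making $m\ge1$ products satisfies
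$$\mathrm{TV}(\mathbb P_{A+B},\mathbb P_A)\lesssim\sqrt{mq}\,(\log q)^2\,(\|A\|+\|B\|)\,\|B\| .$$

*Proof.* Steps 1 and 2 show that
$$\mathrm{TV}(\mathbb P_A,\mathbb P_0)\lesssim\sqrt{m/q}\qquad\text{whenever }\|A\|\le c_0/\sqrt q.\tag{9}$$
Step 3 converts this into the stated bound.

**Step 1: the posterior is strongly log-concave.** Disclose the component of $V$ orthogonal to the range of $A$. We may then assume that $V$ has at most $q$ rows.

Let $\Lambda(M)=M-\Pi_lM\Pi_r$ be the orthogonal projection onto the observed linear functionals. Stop the algorithm as soon as $\|\Lambda(V)\|>8\sqrt q$. Since $\|\Lambda(V)\|\le2\|V\|$, this has $\mathbb P_0$-probability at most $e^{-q}$. It therefore suffices to prove (9) for the stopped algorithm.

Before stopping, the posterior of $(g,h)$ under $\mathbb P_A$ is supported on a product of balls, with density proportional to
$$\exp\big\{-\tfrac12\|g\|^2-\tfrac12\|h\|^2+\Phi\big\},\qquad\Phi=\langle\Lambda(V),Agh^\top\rangle-\tfrac12\|\Lambda(Agh^\top)\|_F^2 .$$
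The second derivative of $\Phi$ in a unit direction $(x,y)$ is
$$2\langle\Lambda(V)-\Lambda(Agh^\top),Axy^\top\rangle-\|\Lambda(Axh^\top+Agy^\top)\|_F^2\le16c_0+8c_0^2\le\tfrac12 .$$
So the posterior is $\frac12$-strongly log-concave. It is also centered, being invariant under $(g,h)\mapsto(-g,-h)$. The Brascamp–Lieb inequality bounds the covariance of such a law, and of each exponential tilt of it, by $2I$. Hence every unit linear form in $(g,h)$ is sub-Gaussian with variance proxy $2$.

**Step 2: one product.** Let $(g,h)$ and $(g',h')$ be independent posterior draws. For a right query $v$, the conditional chi-square divergence of the new answer from its null law is $\mathbb Ee^\xi-1$, where
$$\xi=\langle h,v\rangle\langle h',v\rangle\;g^\top A^\top\Pi_lAg' .$$
The covariance bound gives
$$\mathbb E\xi=\big\|\Pi_lA\,\mathbb E[\langle h,v\rangle g]\big\|^2\le4c_0^2/q .$$
Given $g'$, the factor $g^\top A^\top\Pi_lAg'$ is sub-Gaussian with scale $O(q^{-1/2})$. Hölder's inequality then yields $\mathbb E\xi^4\lesssim q^{-2}$. Also $|\xi|\le4c_0^2|\langle h,v\rangle\langle h',v\rangle|$, so $\mathbb Ee^{2|\xi|}\lesssim1$ for small $c_0$. Therefore
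$$\mathbb Ee^\xi-1\le\mathbb E\xi+(\mathbb E\xi^4)^{1/2}(\mathbb Ee^{2|\xi|})^{1/2}\lesssim1/q .$$
For a left query $u$, we have $\xi=\langle g,A^\top u\rangle\langle g',A^\top u\rangle\,h^\top\Pi_rh'$, and the same estimates hold with $g$ and $h$ exchanged. KL is at most the chi-square divergence, so the chain rule and Pinsker's inequality prove (9).

**Step 3: analytic continuation.** Fix an event $\mathcal E$ of the transcript, and put $f(A)=\mathbb P_A(\mathcal E)-\mathbb P_0(\mathcal E)$. Take real $A',B'$ of norm at most $c_0/(2\sqrt q)$, and let $A_z=A'+zB'$. Then $\phi(z)=f(A_z)$ extends to an entire function through
$$\phi(z)=\mathbb E_0[\mathbf 1_{\mathcal E}(\mathcal L_z-1)],\qquad\mathcal L_z=\mathbb E_{g,h}\exp\big\{g^\top A_z^\top Vh-\tfrac12\|h\|^2\,g^\top A_z^\top A_zg\big\}.$$
Gaussian integration gives
$$\mathbb E_0|\mathcal L_z|^2=\mathbb E\exp\big\{(g^\top A_z^\top\overline{A_z}\,g')\,\langle h,h'\rangle\big\},$$
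where the two pairs are now independent prior draws. For $|z|\le2$, the two factors in the exponent are sub-Gaussian with scales $O(c_0^2/\sqrt q)$ and $O(\sqrt q)$. For small $c_0$, it follows that $|\phi|\lesssim1$ on this disc.

By Cauchy's estimates, the Taylor polynomial $\phi_d$ of degree $d=\lceil\log_2q\rceil$ is within $O(1/q)$ of $\phi$ on $[-1,1]$. By (9), $|\phi_d|\lesssim\sqrt{m/q}$ there. Bernstein's inequality states that $\|T'\|_\infty\le d\|T\|_\infty$ for a trigonometric polynomial $T$ of degree $d$. Applying it twice to $T(x)=\phi_d(\sin x)$ gives
$$|\phi''(0)|=|T''(0)|\lesssim d^2\sqrt{m/q}.$$
By rescaling and polarization, on the ball $\|A'\|\le c_0/(2\sqrt q)$ we obtain
$$|\nabla^2f(A')[B_1,B_2]|\lesssim\sqrt{mq}\,(\log q)^2\,\|B_1\|\|B_2\| .$$
Finally, $f$ is even, so $\nabla f(0)=0$. Integrating from $0$ to $A+tB$, and then over $t\in[0,1]$, gives
$$|f(A+B)-f(A)|\lesssim\sqrt{mq}\,(\log q)^2\,(\|A\|+\|B\|)\|B\| .$$
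Taking the supremum over $\mathcal E$ completes the proof. ∎
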